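# Byzantine-Resilient Bias Correction without a Leaky Dual

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias-correction methods such as Exact Diffusion store every aggregation error in their dual variables. Recent Byzantine-resilient versions therefore multiply the dual by a factor $q<1$ at each step, giving up part of the correction. We ask whether bias correction can survive every attack that plain robust gossip survives, and we show that such a leak is neither sufficient nor necessary for this. For any $q_0>0$ and any attacker fraction $\delta>0$, we construct a network on which trimmed-mean gossip converges, yet leaky Exact Diffusion diverges exponentially for all $q\ge q_0$ and all small step sizes, even with identical quadratic losses. We then analyze `BRSD`, a leak-free method that sends one running sum per iteration. On smooth non-convex stochastic problems, it converges whenever robust gossip does, with no smallness condition relating the attackers to the spectral gap. Its asymptotic gradient norm is at most the drift that attackers can impose on gossip itself, with leading constant one. For the trimmed mean, this drift is given by a Markov decision process, and it is optimal among linear algorithms on every admissible network and every mean-estimation instance.

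## 1. Introduction

In decentralized learning, workers keep their data locally and train a shared model by exchanging messages with their neighbors. With $n$ honest workers, the task is

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

Two obstacles arise on sparse networks. Heterogeneous losses bias decentralized SGD (DSGD), a problem that EXTRA (Shi et al., 2015) and Exact Diffusion (Yuan et al., 2019) remove with a dual variable. Byzantine workers send arbitrary messages, so averaging must be replaced by a robust aggregator.

Li, Cao and Song (2026) observed that the two remedies interfere, because the dual variable sums the aggregator's errors. Their methods `BRED` and `BRED-M` use *scaled dual ascent*, which shrinks the dual by a factor $q<1$ at every step. We call this a *leak*. The leak brings back a fraction $1-q$ of the bias of DSGD, and its analysis requires aggregation errors that are small relative to the spectral gap. Plain trimmed-mean gossip, in contrast, converges under a purely combinatorial condition. This raises a question:

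*Can a bias-corrected method be exactly as robust as the gossip it is built on, and does the leak achieve this?*

*Table 1.* Here $p$ is the spectral gap, $\kappa$ the robustness coefficient, $\zeta^2$ the heterogeneity, and $\Phi_\star$ the gossip drift of Section 4. (\*) These conditions are used in the proof; see Remark 2.

| Method | Work | Bias correction | Condition | Squared asymptotic error |
|---|---|---|---|---|
| Robust gossip (averaging) | Gaucher et al. (2025) | not applicable | $\kappa=\mathcal O(p)$ | $\mathcal O(\kappa\zeta^2/p^2)$ |
| `BRED-M` | Li et al. (2026) | partial | $\kappa=\mathcal O(p)$, $(1-q)^2<4p$ (\*) | $\mathcal O(\kappa\zeta^2/(1-q)^2)$ |
| `BRSD` | **This work** | full | robust gossip converges | $\Phi_\star^2$, at most $8\kappa\zeta^2/p$ if $\kappa\le p/8$ |

**Key results.** Such a method exists, but the leak does not provide it. Our contributions are as follows.

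- **Convergence whenever gossip converges.** `BRSD` reaches gradient norm $\Phi_\star+\mathcal O(K^{-1/4})$ in $K$ iterations (Theorem 1). For the trimmed mean, its network condition is necessary as well as sufficient. With an exact aggregator, it needs no heterogeneity bound.
- **The exact asymptotic error.** For the trimmed mean, we compute $\Phi_\star$ from the stationary distributions that attackers can induce. On mean estimation, no choice of leak, momentum, tracking variables or number of messages improves on it (Theorem 2).
- **Divergence despite the leak.** An arbitrarily small fraction of attackers can make `BRED` and `BRED-M` diverge exponentially on a network where `BRSD` converges (Theorem 3). Divergence also occurs on a ring from the experiments of Li et al., at their recommended $q=0.7$.

### 1.1. Related Work

**Byzantine-resilient decentralized learning.** He et al. (2022), Wu et al. (2023) and Gaucher et al. (2025) treat heterogeneous losses under spectral smallness conditions. The graph conditions for trimmed-mean consensus are due to Vaidya et al. (2012) and LeBlanc et al. (2013), and its matrix representation to Vaidya (2012). Under such conditions, Sundaram and Gharesifard (2019) and Fang et al. (2022, 2025) analyze gradient methods without bias correction. Karimireddy et al. (2022) and Shi et al. (2025) prove worst-case lower bounds with a server, up to constants. Our lower bound is exact for each network and data set, within the algorithm classes of Theorem 2.

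**Bias correction with inexact messages.** Dezhboro et al. (2026) also use a leak against Byzantine errors, in gradient tracking. The idea of summing *before* communicating is not ours. Donato Ridgley et al. (2021) use it to recover from transient faults and packet loss, and Pu (2020) uses it against channel noise. We analyze it under persistent adversarial errors that need not be small. Momentum as a defense is due to Karimireddy et al. (2021). Second-order consensus is known to be unstable on directed rings (Tegling et al., 2023), which is the mechanism of our Example 1. Optimizing a stationary distribution by ergodic control appears in Fercoq et al. (2013).

**Notations.** For a stacked vector $\mathbf y\in(\mathbb R^d)^n$, we write $\|\mathbf y\|^2=\frac1n\sum_i\|y_i\|^2$, with the matching inner product. Its average is $\bar y$, and $\mathbf y_\perp=(y_i-\bar y)_i$. We set $\nabla\mathbf f(\mathbf x)=(\nabla f_i(x_i))_i$ and identify $x\in\mathbb R^d$ with $(x,\dots,x)$. The letter $C$ denotes absolute constants.

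## 2. Preliminaries

**Problem statement.** Honest worker $i$ has a set $\mathcal N_i$ of $n_i$ honest neighbors, and $b_i<n_i$ Byzantine neighbors. Attackers know everything except future samples, and may send different vectors to different workers.

**Assumption 1** (Communication matrix). *$W$ is a symmetric doubly stochastic matrix on the honest graph. Its second-largest eigenvalue magnitude is $\lambda<1$, and $p:=1-\lambda$.*

We write $\mathcal A(\mathbf y)$ for the stacked aggregator outputs when the honest workers send $\mathbf y$. Two kinds of aggregators are of interest. The first is the class used by Li et al., following Allouah et al. (2023).

**Definition 1** ($(\delta,\kappa)$-robustness). *With a fraction $\delta$ of attackers, every output satisfies*

$$\|\mathcal A(\mathbf y)_i-(W\mathbf y)_i\|^2\le\kappa\sum_jw_{ij}\|y_j-(W\mathbf y)_i\|^2.$$

**Definition 2** (Trimmed mean). *In each coordinate, worker $i$ discards the $b_i$ largest and $b_i$ smallest received values, and averages the rest with its own value. A nonempty set $U$ of honest workers is* closed *if each $i\in U$ has at most $b_i$ honest neighbors outside $U$. The network is* admissible *if any two closed sets intersect.*

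Let $s_i=n_i-b_i+1$. Let $\mathcal P$ be the set of stochastic matrices with $P_{ii}=1/s_i$, with $P_{ij}\le1/s_i$ for $j\in\mathcal N_i$, and with all other entries zero.

**Lemma 1.** *In each coordinate, the trimmed-mean outputs that attackers can force on an input $y\in\mathbb R^n$ are exactly $\{Py:P\in\mathcal P\}$.*

The next assumption covers both kinds of aggregators. It says that robust gossip converges.

**Assumption 2** (Convergent gossip). *There are a set $\mathcal T$ of linear maps on $(\mathbb R^d)^n$ and finite constants $\kappa\ge0$, $\tau\ge1/p$ such that:*

1. *Every possible output $\mathcal A(\mathbf y)$ equals $T\mathbf y$ for some $T\in\mathcal T$.*
2. *$\|T\mathbf y-W\mathbf y\|\le\sqrt\kappa\|\mathbf y_\perp\|$ for all $T\in\mathcal T$ and all $\mathbf y$.*
3. *$\sum_{t\ge0}\rho_t\le\tau$, where $\rho_t:=\sup\{\|(T_t\cdots T_1\mathbf y)_\perp\|:T_j\in\mathcal T,\ \|\mathbf y_\perp\|\le1\}$.*

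No upper bound on $\kappa$ is imposed. For the trimmed mean, $\mathcal T$ applies one matrix of $\mathcal P$ to each coordinate.

**Definition 3** (Gossip drift). *Let $\mathbf y^0=0$ and $\mathbf y^{k+1}=T_k\mathbf y^k+\mathbf g$. Define*

$$\Phi_B(\mathbf g):=\sup_{T_0,\dots,T_{B-1}\in\mathcal T}\|\bar y^B-B\bar g\|,\qquad \Phi(\mathbf g):=\limsup_{B\to\infty}\frac{\Phi_B(\mathbf g)}B .$$

Thus $\Phi(\mathbf g)$ is the largest long-run error of gossip as an estimator of $\bar g$. It is a seminorm. Let $\phi$ be the smallest constant with $\Phi(\mathbf g)\le\phi\|\mathbf g_\perp\|$. Since $\|\mathbf y^k_\perp\|\le\tau\|\mathbf g_\perp\|$, we have $\phi\le\sqrt\kappa\,\tau$.

**Proposition 1** (Trimmed mean). *Assumption 2 holds if and only if the network is admissible. In that case each $P\in\mathcal P$ has a unique stationary distribution $\pi_P$, and*

$$\Phi(\mathbf g)^2=\sum_{c=1}^d\max_{P\in\mathcal P}\big|\pi_P^\top g_{[c]}-\bar g_{[c]}\big|^2,\tag{1}$$

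*where $g_{[c]}\in\mathbb R^n$ collects the $c$-th coordinates.*

On a network that is not admissible, attackers can make two groups hear only themselves. No algorithm can then pass information between these groups through the trimmed mean.

**Proposition 2** ($(\delta,\kappa)$-robust rules). *If $\kappa\le p/8$, Assumption 2 holds with $\tau=2/p$, and*

$$\Phi(\mathbf g)^2\le8\kappa\langle\mathbf g_\perp,(I-W)^{-1}\mathbf g_\perp\rangle\le\frac{8\kappa}p\|\mathbf g_\perp\|^2 .$$

## 3. Methodology

### 3.1. What the Leak Does

Let $\mathbf g^k$ be the stochastic gradients and $\mathbf m^k=\beta\mathbf m^{k-1}+(1-\beta)\mathbf g^k$. Starting from $\mathbf x^{-1}=\mathbf x^0$ and $\mathbf m^{-1}=0$, `BRED` ($\beta=0$) and `BRED-M` iterate

$$\mathbf x^{k+1}=\mathcal A\big((1+q)\mathbf x^k-q\mathbf x^{k-1}-\eta(\mathbf m^k-q\mathbf m^{k-1})\big).\tag{2}$$

For a message $\mathbf y^k$, let $\boldsymbol\xi^k:=\mathcal A(\mathbf y^k)-W\mathbf y^k$ be the aggregation error. Averaging (2) gives

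$$\bar x^{k+1}=\bar x^k-\eta\bar m^k+\sum_{t\le k}q^{k-t}\bar\xi^t ,$$

so the leak discounts old errors. The cost is visible even with exact gradients and exact averaging. The fixed points then satisfy $\mathbf x=W(\mathbf x-\eta(1-q)\nabla\mathbf f(\mathbf x))$, which is the biased fixed-point equation of DSGD with step size $\eta(1-q)$.

### 3.2. The BRSD Algorithm

In *Byzantine-Resilient Summed Diffusion*, each worker sums its own models and includes the sum in its message.

---

**Algorithm 1** `BRSD`

**Input:** step size $\eta$, parameter $\gamma\in(0,1)$, aggregator $\mathcal A$.
**Initialize:** $x_i^0=x^0$, $u_i^0=0$, $m_i^{-1}=0$.
**For** $k=0,\dots,K-1$, each honest worker $i$ does the following:

1. Draw a stochastic gradient $g_i^k$ at $x_i^k$ and set $m_i^k=(1-\gamma)m_i^{k-1}+\gamma g_i^k$.
2. Send $y_i^k=x_i^k+u_i^k$ to its neighbors.
3. Set $x_i^{k+1}=\mathcal A(\mathbf y^k)_i-u_i^k-\eta m_i^k$.
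4. Set $u_i^{k+1}=u_i^k+\gamma x_i^k$.

---

When $\mathcal A=W$, eliminating $\mathbf u$ gives

$$\mathbf x^{k+1}=(I+W)\mathbf x^k-\big((1-\gamma)W+\gamma I\big)\mathbf x^{k-1}-\eta(\mathbf m^k-\mathbf m^{k-1}),$$

which is EXTRA applied to the momenta. Under attack, the algorithm satisfies

$$\mathbf y^{k+1}=T_k\mathbf y^k-\eta\mathbf m^k+\gamma\mathbf x^k,\qquad \bar x^{k+1}=\bar x^k-\eta\bar m^k+\bar\xi^k.\tag{3}$$

The messages therefore follow plain robust gossip with a small input, and each error enters the average model only once.

## 4. Theoretical Analysis

### 4.1. Assumptions

**Assumption 3** (Smoothness). *Each $\nabla f_i$ is $L$-Lipschitz, and $\Delta:=f(x^0)-\inf f<\infty$.*

**Assumption 4** (Bounded variance). *Given the past, the noises $w_i^k:=g_i^k-\nabla f_i(x_i^k)$ are independent and centered, with $\mathbb E\|w_i^k\|^2\le\sigma^2$.*

**Assumption 5** (Bounded dissimilarity). *$\|\nabla\mathbf f(x)_\perp\|\le\zeta$ for all $x\in\mathbb R^d$.*

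We write $\zeta_0:=\|\nabla\mathbf f(x^0)_\perp\|$ and $\Phi_\star:=\sup_x\Phi(\nabla\mathbf f(x))\le\phi\zeta$.

### 4.2. Convergence Results

We measure stationarity at the local models:

$$R_K:=\Big(\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\mathbb E\|\nabla f(x_i^k)\|^2\Big)^{1/2}.$$

**Theorem 1** (Convergence of `BRSD`). *Suppose Assumptions 1–5 hold and $\gamma=4\eta L\le1/(8\tau)$. Under every attack, $R_K\le\Phi_\star+C\varepsilon_K$, where*

$$\varepsilon_K=\underbrace{\sqrt{\frac{L\Delta}{\gamma K}}+\sigma\sqrt\gamma\Big(\frac1{\sqrt n}+\phi\Big)}_{\text{optimization and noise}}+\underbrace{\tau\sigma\gamma^{3/2}+\tau\zeta_0\sqrt{\frac\gamma K}}_{\text{topology}}+\underbrace{\sqrt{\kappa\tau^3\gamma(\zeta+\sigma)(\zeta+\sqrt\gamma\sigma)}}_{\text{attack transient}} .$$

*The root-mean-square disagreement is at most $C\varepsilon_K/L$. If $\kappa=0$, Assumption 5 is not needed.*

Substituting for $\gamma$ gives the following.

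**Corollary 1.**

1. *With $\gamma=K^{-1/2}$ and $K\ge64\tau^2$, we have $R_K\le\Phi_\star+\mathcal O(K^{-1/4})$. The hidden constant depends on the problem and the network.*
2. *If $\kappa=\sigma=0$, the constant choice $\gamma=p/8$ gives $R_K^2\le C(L\Delta+\zeta_0^2)/(pK)$.*
3. *If $\kappa=0$, the choice $\gamma=\sqrt{n/K}$ gives $R_K^2=\mathcal O(1/\sqrt{nK})$ after a transient time $\mathcal O(n^2/p^2)$.*

**Remark 1.** `BRSD` stays stable by slowing its dual, which leaves the fixed points unchanged. A leak moves the fixed points. Part 2 of Corollary 1 shows that no heterogeneity bias remains at a constant step size.

**Remark 2** (The spectral regime). Lemma 2 of Li et al. uses $(1+q)^2\lambda<4q$, which implies $(1-q)^2<4p$. Their condition (142) then implies $\kappa\le(1-\sqrt{q\lambda})^2/140\le9p/140$. Proposition 2 covers this whole range. There, $\Phi_\star^2\le8\kappa\zeta^2/p$ is never of larger order than their $\kappa\zeta^2/(1-q)^2$. It improves to $\mathcal O(\kappa\zeta^2)$ when the heterogeneity lies in fast-mixing eigenspaces of $W$.

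### 4.3. Optimality of the Asymptotic Error

Consider mean estimation, where $f_i(x)=\frac12\|x-a_i\|^2$ and $\sigma=0$, so that $\Phi_\star=\Phi(\mathbf a)$. In a *linear algorithm*, worker $i$ starts with $a_i$. At each step, all workers either form the same linear combination of the vectors they hold, or apply the aggregator to one of them. The coefficients may depend on time, the horizon and the network, but not on the data. When started at zero, DSGD, EXTRA, Exact Diffusion, gradient tracking, `BRED` and `BRSD` are all linear, with any momentum and any number of gossip rounds.

**Theorem 2** (Optimality). *Fix an admissible network, the trimmed mean, and any $\mathbf a$. There is one time-invariant attack with the following properties.*

1. *Take any sequence of linear algorithms whose error tends to zero when all the $a_i$ are equal. If their outputs under attack satisfy $\hat{\mathbf x}_\perp\to0$, then $\|\nabla f(\hat x_i)\|\to\Phi_\star$ for every $i$.*
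2. *Let $d=1$. There is an attack-free mean-estimation instance, with exact averaging by a primitive doubly stochastic matrix $W'$, for which the following holds. Take any deterministic algorithm, possibly nonlinear, in which all workers apply the same rule to their own loss and their aggregator outputs. If its worst-worker error on that instance is $e$, then its worst-worker error under attack is at least $\Phi_\star-e$.*

The matrix $W'$ need not be symmetric.

### 4.4. The Insufficiency of Scaled Dual Ascent

**Theorem 3** (Divergence of `BRED` and `BRED-M`). *For every $\delta>0$ and $q_0\in(0,1]$, there is an admissible network with the following properties. Attackers form at most a fraction $\delta$ of the network and of each honest neighborhood, and the trimmed mean is $(\delta,4\delta)$-robust.*

*Let $d=1$, $f_i(x)=x^2/2$ and $\mathbf x^0=0$, with i.i.d. centered gradient noise of variance $\sigma^2$. There are an attack and constants $c,\eta_0>0$, $\varrho>1$ such that (2) satisfies*

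$$\sum_{k\le K}\mathbb E\|\mathbf x^k_\perp\|^2\ge\sigma^2\big(c\,\eta^2(1-\beta)^2\varrho^K-1\big)$$

*for all $q\in[q_0,1]$, $\beta\in[0,1)$, $\eta\in(0,\eta_0]$ and $K\ge4$. For each $K$, some attack also makes $\sum_{k\le K}\mathbb E|\nabla f(\bar x^k)|^2$ at least $1/(4n^4K)$ times this bound.*

**Remark 3.** On this instance $\Phi_\star=0$, so `BRSD` has $R_K\to0$. With small step sizes, `BRED` must either diverge or use $q<q_0$, which keeps almost all the bias of DSGD. Taking $\eta$ and $1-\beta$ polynomially small in $K$ does not help. The theorem statements of Li et al. therefore need a smallness condition, such as the one used in their proof.

**Example 1.** Setting 2 of Li et al. has 32 nodes on a ring, each linked to four nodes on either side, and every fourth node is Byzantine. This network is admissible. With the trimmed mean of Definition 2 and $q=0.7$, the conclusion of Theorem 3 holds on it. As $\eta\to0$, one disagreement mode grows by a factor of about $1.12$ per iteration. Their experiments use other attacks.

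## 5. Conclusion

A leak controls how errors accumulate in the average model, but it does not stop attackers from amplifying disagreement. Sending a slow running sum handles both problems. It works wherever robust gossip works, keeps full bias correction, and adds nothing to the asymptotic error of gossip.

Several limitations remain. Our general bound on $\tau$ is exponential in $n\log n$, and we do not claim that the vanishing terms are optimal. The sum $u_i^k$ can grow linearly in $k$, as in other self-healing methods. Theorem 2 does not cover protocols that inspect or relay individual messages. We report no experiments.

## References

- Allouah, Farhadkhani, Guerraoui, Gupta, Pinot, Stephan. Fixing by mixing. AISTATS, 2023.
- Angluin. Local and global properties in networks of processors. STOC, 1980.
- Dezhboro, Maleki, Adibi, Amini, Ramirez-Marquez. Convergence of Byzantine-resilient gradient tracking via probabilistic edge dropout. arXiv:2604.00449, 2026.
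- Donato Ridgley, Freeman, Lynch. Self-healing first-order distributed optimization. arXiv:2104.01959, 2021.
- Fang, Yang, Bajwa. BRIDGE: Byzantine-resilient decentralized gradient descent. IEEE TSIPN, 2022.
- Fang, Dixit, Bajwa, Gürbüzbalaban. RESIST: Resilient decentralized learning using consensus gradient descent. arXiv:2502.07977, 2025.
- Fercoq, Akian, Bouhtou, Gaubert. Ergodic control and polyhedral approaches to PageRank optimization. IEEE TAC, 2013.
- Gaucher, Dieuleveut, Hendrikx. Unified breakdown analysis for Byzantine robust gossip. ICML, 2025.
- He, Karimireddy, Jaggi. Byzantine-robust decentralized learning via ClippedGossip. arXiv:2202.01545, 2022.
- Karimireddy, He, Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- Karimireddy, He, Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- LeBlanc, Zhang, Koutsoukos, Sundaram. Resilient asymptotic consensus in robust networks. IEEE JSAC, 2013.
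- Li, Cao, Song. Improving the robustness-utility trade-off in decentralized learning over sparse networks. ICML, 2026.
- Pu. A robust gradient tracking method for distributed optimization over directed networks. CDC, 2020.
- Puterman. *Markov Decision Processes*. Wiley, 1994.
- Shi, Ling, Wu, Yin. EXTRA. SIAM J. Optim., 2015.
- Shi, Peng, Yuan, Wang, Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
- Sundaram, Gharesifard. Distributed optimization under adversarial nodes. IEEE TAC, 2019.
- Tegling, Bamieh, Sandberg. Scale fragilities in localized consensus dynamics. Automatica, 2023.
- Vaidya. Matrix representation of iterative approximate Byzantine consensus in directed graphs. Preprint, 2012.
- Vaidya, Tseng, Liang. Iterative approximate Byzantine consensus in arbitrary directed graphs. PODC, 2012.
- Wu, Chen, Ling. Byzantine-resilient decentralized stochastic optimization with robust aggregation rules. IEEE TSP, 2023.
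- Yuan, Ying, Zhao, Sayed. Exact diffusion for distributed optimization and learning, Part I. IEEE TSP, 2019.

## Organization

Appendix A proves the results of Section 2. Appendices B, C and D prove Theorems 1, 2 and 3.

## A. Preliminaries

### A.1. Proof of Lemma 1

Sort the values of the honest neighbors of $i$ as $y_{(1)}\le\dots\le y_{(n_i)}$. The $j$-th retained value lies in $[y_{(j)},y_{(j+b_i)}]$. The retained sum therefore lies between the sum of the $n_i-b_i$ smallest honest values and the sum of the $n_i-b_i$ largest.

If all attackers send a common value that moves from $-\infty$ to $+\infty$, the retained sum sweeps this interval continuously. The same interval is the range of $\sum_{j\in\mathcal N_i}c_jy_j$ over $0\le c_j\le1$ with $\sum_jc_j=n_i-b_i$. Attackers act separately on each worker and each coordinate. ∎

### A.2. Proof of Proposition 1

Parts 1 and 2 of Assumption 2 follow from Lemma 1 and $(P-W)\mathbf 1=0$. If two closed sets are disjoint, some $P\in\mathcal P$ isolates both, and part 3 fails.

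For the converse, we recall the standard consensus argument. Let $y^0\in[0,1]^n$, $y^{t+1}=P_ty^t$ and $\theta_t=n^{-t}/2$. The sets $U_t=\{i:y_i^t>1-\theta_t\}$ and $U_t'=\{i:y_i^t<\theta_t\}$ are disjoint.

Since $P_{ii}\ge1/n$, neither set gains members. A member with more than $b_i$ neighbors outside its set puts weight at least $1/s_i\ge1/n$ outside it, and so leaves. While both sets are nonempty, one of them is not closed and shrinks. Hence one is empty by time $n$.

The range of $y$ thus contracts by a factor $1-\theta_n$ every $n$ steps. This proves part 3 and the uniqueness of $\pi_P$.

Coordinates are attacked independently, so it suffices to prove (1) for $d=1$. Repeating one matrix $P$ gives $y^B/B\to(\pi_P^\top g)\mathbf 1$, which proves the lower bound.

For the upper bound, regard the vertices of each row polytope of $\mathcal P$ as actions. This defines a finite Markov decision process in which every stationary policy has one recurrent class. For such a process, the optimality equation

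$$u+h\mathbf 1=g+\max_{P\in\mathcal P}Pu$$

has a solution $(u,h)$, where the maximum is taken row by row (Puterman, 1994, Section 8.4).

By induction, $y^B\le u+(Bh-\min_iu_i)\mathbf 1$ under every attack. If the vertex $P^*$ attains the maximum, multiplying the equation by $\pi_{P^*}^\top$ gives $h=\pi_{P^*}^\top g$. Applying the same argument to $-g$ proves (1), with the maximum attained at a vertex. ∎

### A.3. Proof of Proposition 2

Define the seminorm $\mathcal E$ by $\mathcal E(\mathbf y)^2=\langle\mathbf y,(I-W^2)\mathbf y\rangle$. Averaging Definition 1 over $i$ gives $\|\boldsymbol\xi\|\le\sqrt\kappa\,\mathcal E(\mathbf y)$.

Let $\mathcal T$ consist of all linear $T$ with $\|T\mathbf y-W\mathbf y\|\le\sqrt\kappa\,\mathcal E(\mathbf y)$ for every $\mathbf y$. Part 2 of Assumption 2 is immediate. For part 1, take

$$T\mathbf y'=W\mathbf y'+\boldsymbol\xi\,\langle\mathbf y',(I-W^2)\mathbf y\rangle/\mathcal E(\mathbf y)^2,$$

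or $T=W$ if $\mathcal E(\mathbf y)=0$.

For part 3, let $\|\mathbf y_\perp\|=1$ and $s=\|W\mathbf y_\perp\|\le\lambda$. Then $\mathcal E(\mathbf y)^2\le2(1-s)$ and $\kappa\le(1-s)/8$. Hence $\|(T\mathbf y)_\perp\|\le s+(1-s)/2\le1-p/2$.

To bound $\Phi$, set $\mathbf v=(I-W)^{-1}\mathbf g_\perp$ and $\mathbf e^k=\mathbf y^k_\perp-\mathbf v$. Then $\mathbf e^{k+1}=W\mathbf e^k+\boldsymbol\xi^k_\perp$. With $a=\lambda/\sqrt{1-\lambda^2}$, we have $\|W\mathbf e^k\|\le a\,\mathcal E(\mathbf e^k)$, and so

$$\|\mathbf e^{k+1}\|^2\le\|\mathbf e^k\|^2-\mathcal E(\mathbf e^k)^2+2a\,\mathcal E(\mathbf e^k)\|\boldsymbol\xi^k\|+\|\boldsymbol\xi^k\|^2 .$$

Let $A^2=\sum_{k<B}\mathcal E(\mathbf e^k)^2$ and $\Xi^2=\sum_{k<B}\|\boldsymbol\xi^k\|^2$. Summing gives $A^2\le\|\mathbf v\|^2+2aA\Xi+\Xi^2$. Hence

$$A\le\|\mathbf v\|+(a+\sqrt{1+a^2})\,\Xi\le\|\mathbf v\|+\sqrt{2/p}\,\Xi .$$

We also have $\Xi\le\sqrt\kappa(\sqrt B\,\mathcal E(\mathbf v)+A)$. Since $\sqrt{2\kappa/p}\le1/2$, it follows that $\Xi\le2\sqrt\kappa(\sqrt B\,\mathcal E(\mathbf v)+\|\mathbf v\|)$.

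Finally, $\|\bar y^B-B\bar g\|\le\sqrt B\,\Xi$. Therefore $\Phi(\mathbf g)^2\le4\kappa\,\mathcal E(\mathbf v)^2\le8\kappa\langle\mathbf v,(I-W)\mathbf v\rangle$. ∎

## B. Convergence Analysis: Proof of Theorem 1

### B.1. Proof Outline

For a random sequence $a=(a^k)_{k\ge0}$, extended by zero to $k<0$, define

$$[\![a]\!]:=\Big(\frac1K\sum_{k<K}\mathbb E\|a^k\|^2\Big)^{1/2}.$$

All such norms below are finite, by smoothness and Assumptions 2 and 4. By Minkowski's inequality, a pathwise bound $\|a^k\|\le\sum_{t\ge0}c_t\|b^{k-t}\|$ implies $[\![a]\!]\le(\sum_tc_t)[\![b]\!]$.

We use two commuting filters:

$$(Sa)^k:=\gamma\sum_{t\le k}(1-\gamma)^{k-t}a^t,\qquad (Ha)^k:=a^k-(Sa)^{k-1}.$$

They increase $[\![\cdot]\!]$ by factors of at most $1$ and $2$, respectively. They also satisfy

$$(Ha)^{k+1}=(1-\gamma)(Ha)^k+a^{k+1}-a^k,\qquad (Ha)^0=a^0.\tag{4}$$

In Algorithm 1, $\mathbf m=S\mathbf g$. Since $\mathbf u^{k+1}=(1-\gamma)\mathbf u^k+\gamma\mathbf y^k$, we also have $\mathbf x=H\mathbf y$. Orthogonality of martingale differences gives $[\![S\mathbf w]\!]\le\sqrt\gamma\sigma$ and $[\![S\bar w]\!]\le\sigma\sqrt{\gamma/n}$.

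Write $X=[\![\mathbf x_\perp]\!]$, $Y=[\![\mathbf y_\perp]\!]$, $M=[\![\mathbf m_\perp]\!]$ and $\zeta_\gamma=\zeta+\sqrt\gamma\sigma$. The proof rests on four lemmas.

**Consensus error.** The messages stay close because they follow gossip.

**Lemma 2.** *We have $Y\le2\tau\eta M$, $X\le4\tau\eta M$, $M\le2\zeta_\gamma$, and $[\![(\mathbf m^k-\mathbf m^{k-1})_\perp]\!]\le4\gamma(\zeta+\sigma)$.*

**Aggregation bias.** A single error can greatly exceed $\eta\Phi_\star$, but a window average cannot. For $B\ge1$, let $\tilde\xi^k=\frac1B\sum_{j=k-B+1}^k\bar\xi^j$.

**Lemma 3.** *For every $B\ge1$,*

$$[\![\tilde\xi]\!]/\eta\le\Phi_\star+\phi\sqrt\gamma\sigma+C\sqrt\kappa\big(\tau^2\zeta_\gamma/B+\tau B\gamma(\zeta+\sigma)+\tau^2\gamma\zeta_\gamma\big).$$

**Descent lemma.** Momentum descent transmits a disturbance with gain one.

**Lemma 4.** *Let $z^0=x^0$ and $z^{k+1}=z^k-\eta v^k$, where $v=S\nabla f(z)+\nu$ for an arbitrary sequence $\nu$. Then*

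$$[\![\nabla f(z)]\!]\le[\![\nu]\!]+4\sqrt{L\Delta/(\gamma K)}.$$

**Bias correction.** Apart from aggregation errors, heterogeneity affects the disagreement only through $\zeta_0$.

**Lemma 5.** *For $z,v$ as in Lemma 4 and $Z:=[\![\bar x-z]\!]$,*

$$LX\le4L\tau[\![\boldsymbol\xi]\!]+\frac{\gamma\tau}2\Big(\frac{\zeta_0}{\sqrt{\gamma K}}+\frac{[\![v]\!]}4+2LZ+2\sqrt\gamma\sigma\Big).$$

### B.2. Proof of Theorem 1

Define a virtual iterate by $z^0=x^0$ and $z^{k+1}=z^k-\eta\bar m^k+\tilde\xi^k$. By (3),

$$\bar x^k-z^k=\sum_{t=1}^{B-1}(1-t/B)\,\bar\xi^{k-t}.$$

Since $[\![\boldsymbol\xi]\!]\le\sqrt\kappa\,Y$, Lemma 2 gives $LZ\le\sqrt\kappa\,\tau B\gamma\zeta_\gamma/2$.

Let $r$ be the last term of $\varepsilon_K$, and choose

$$B=\Big\lceil\sqrt{\tau\zeta_\gamma/(\gamma(\zeta+\sigma))}\Big\rceil .$$

The square root is at least one, and $\sqrt\kappa\,\tau^2\gamma\zeta_\gamma\le r$. Lemmas 2 and 3, together with $\Phi_\star\le\sqrt\kappa\,\tau\zeta$, give

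$$[\![\tilde\xi]\!]/\eta\le\Phi_\star+\phi\sqrt\gamma\sigma+Cr,\qquad LZ+L\tau[\![\boldsymbol\xi]\!]+\gamma\tau\Phi_\star\le Cr.\tag{5}$$

If $\kappa=0$ or $\zeta+\sigma=0$, then $\boldsymbol\xi=0$ and $\Phi_\star=0$, so (5) holds with $B=1$. Assumption 5 is not used below.

The virtual iterate has the form required by Lemma 4, with $\nu=\bar m-S\nabla f(z)-\tilde\xi/\eta$. By smoothness and (5),

$$[\![\nu]\!]\le L(X+Z)+\sigma\sqrt{\gamma/n}+[\![\tilde\xi]\!]/\eta\le\Phi_\star+LX+C\varepsilon_K.\tag{6}$$

Lemma 4 also gives $[\![v]\!]\le2[\![\nu]\!]+4\varepsilon_K$. Substituting into Lemma 5, we get

$$LX\le C\varepsilon_K+\frac{\gamma\tau}4(\Phi_\star+LX).$$

By (5) and $\gamma\tau\le1/8$, this yields $LX\le C\varepsilon_K$. Lemma 4 and (6) now give

$$R_K\le[\![\nabla f(z)]\!]+L(X+Z)\le\Phi_\star+C\varepsilon_K .\qquad∎$$

### B.3. Proof of the Supporting Lemmas

**Proof of Lemma 2.** Every $T\in\mathcal T$ fixes consensus vectors, and $\mathbf y^0$ is one. Unrolling (3) therefore gives $Y\le\tau(\eta M+\gamma X)$. Since $\mathbf x=H\mathbf y$, we have $X\le2Y$. With $\gamma\tau\le1/8$, the first two bounds follow.

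Next, decompose

$$\mathbf m=S\nabla\mathbf f(\bar x)+S\big(\nabla\mathbf f(\mathbf x)-\nabla\mathbf f(\bar x)\big)+S\mathbf w.\tag{7}$$

This gives $M\le\zeta_\gamma+LX\le\zeta_\gamma+M/8$, which proves the third bound.

Finally, $\mathbf m^k-\mathbf m^{k-1}=\gamma(\mathbf g^k-\mathbf m^{k-1})$. The last norm is thus at most $\gamma(\zeta+LX+\sigma+M)\le4\gamma(\zeta+\sigma)$. ∎

**Proof of Lemma 3.** Suppose a vector $\mathbf h$ is injected into the linear recursion. By Assumption 2, its total contribution to any later sum of the $\bar\xi^j$ has norm at most $\sqrt\kappa\,\tau\|\mathbf h_\perp\|$. We first deduce that

$$\Phi_B(\mathbf g)\le B\Phi(\mathbf g)+\sqrt\kappa\,\tau^2\|\mathbf g_\perp\|.\tag{8}$$

In Definition 3, repeat a block $T_0,\dots,T_{B-1}$ periodically, and let $D=\sum_{j<B}\bar\xi^j=\bar y^B-B\bar g$. Each block starts from a state with $\|\mathbf y_\perp\|\le\tau\|\mathbf g_\perp\|$. By linearity, its error sum differs from $D$ by at most $\sqrt\kappa\,\tau^2\|\mathbf g_\perp\|$. Averaging over blocks gives $B\Phi(\mathbf g)\ge\|D\|-\sqrt\kappa\,\tau^2\|\mathbf g_\perp\|$, which is (8).

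Now fix $k$ and a sample path, and set $j_0=k-B+1$. At negative times, keep the state at consensus with zero input. On the window $[j_0,k]$, split the solution of (3) into three parts:

- the response from zero to the constant input $-\eta\mathbf m^k$;
- the response to the initial state $\mathbf y^{j_0}$;
- the response to the remaining inputs $\eta(\mathbf m^k-\mathbf m^j)+\gamma\mathbf x^j$.

Applying (8) to the first part and the injection bound to the other two gives

$$\frac{\|\tilde\xi^k\|}\eta\le\Phi(\mathbf m^k)+\frac{\sqrt\kappa\,\tau}B\Big(\tau\|\mathbf m^k_\perp\|+\frac{\|\mathbf y_\perp^{j_0}\|}\eta+\sum_{j=j_0}^k\Big(\|(\mathbf m^k-\mathbf m^j)_\perp\|+\frac\gamma\eta\|\mathbf x_\perp^j\|\Big)\Big).$$

Since $\Phi$ is a seminorm, (7) gives $[\![\Phi(\mathbf m)]\!]\le\Phi_\star+\phi(LX+\sqrt\gamma\sigma)$. Here $\phi LX\le2\sqrt\kappa\,\tau^2\gamma\zeta_\gamma$. By Lemma 2, the remaining terms have norm at most

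$$\sqrt\kappa\,\tau\big(3\tau M/B+4B\gamma(\zeta+\sigma)+4\gamma\tau M\big).$$

The claim follows from $M\le2\zeta_\gamma$. ∎

**Proof of Lemma 4.** We argue pathwise, with all sums taken over $k<K$. Let $a=\nabla f(z)$, $\mu=Sa$, $e=Ha$ and $\Delta_K=f(z^K)-\inf f$. Then $\mu^k=a^k-(1-\gamma)e^k$.

By (4), convexity and $\eta L=\gamma/4$, we have $\|e^{k+1}\|^2\le(1-\gamma)\|e^k\|^2+\gamma\|v^k\|^2/16$. Since $\|e^0\|^2\le2L\Delta$, summing gives

$$Q:=\sum\|e^k\|^2+\frac{\|e^K\|^2}\gamma\le\frac\Delta{2\eta}+\frac1{16}\sum\|v^k\|^2.\tag{9}$$

Next, sum the identity

$$\|\mu^k\|^2=(1-\gamma)\|\mu^{k-1}\|^2+\gamma\|a^k\|^2-\gamma(1-\gamma)\|e^k\|^2 .$$

Using $\|\mu^{K-1}\|^2=\|a^K-e^K\|^2\le4L\Delta_K+2\|e^K\|^2$, we obtain

$$\sum\|a^k\|^2\le\sum\|\mu^k\|^2+\sum\|e^k\|^2+\frac{\Delta_K}\eta+\frac{2\|e^K\|^2}\gamma.\tag{10}$$

Since $\nu=v-\mu$, we also have

$$\|\mu^k\|^2=\|\nu^k\|^2-\|v^k\|^2+2\langle v^k,\mu^k\rangle\le\|\nu^k\|^2-\tfrac12\|v^k\|^2+2\langle v^k,a^k\rangle+2\|e^k\|^2 .$$

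Smoothness gives $2\langle v^k,a^k\rangle\le\frac2\eta(f(z^k)-f(z^{k+1}))+\frac14\|v^k\|^2$. We sum these two bounds, insert the result in (10), and apply (9):

$$\sum\|a^k\|^2\le\sum\|\nu^k\|^2+\frac{2\Delta}\eta-\frac14\sum\|v^k\|^2+3Q\le\sum\|\nu^k\|^2+\frac{4\Delta}\eta .$$

Dividing by $K$, and taking expectations and square roots, completes the proof. ∎

**Proof of Lemma 5.** Let $(R\mathbf a)^k=\sum_{t<k}W^{k-1-t}\mathbf a^t$. This filter commutes with $H$. On sequences with zero worker average, it has gain at most $1/p\le\tau$. By (3),

$$\mathbf x_\perp=RH(\boldsymbol\xi-\eta\mathbf m+\gamma\mathbf x)_\perp,\qquad\text{so}\qquad X\le\tau\big(2[\![\boldsymbol\xi]\!]+\eta[\![H\mathbf m_\perp]\!]+2\gamma X\big).$$

Using (7) with $z$ in place of $\bar x$ gives

$$[\![H\mathbf m_\perp]\!]\le[\![H\nabla\mathbf f(z)_\perp]\!]+2L(X+Z)+2\sqrt\gamma\sigma .$$

By (4), the first term on the right is at most $\zeta_0/\sqrt{\gamma K}+(\eta L/\gamma)[\![v]\!]$. After substitution, the coefficient of $X$ on the right is $\frac52\gamma\tau\le\frac12$. We absorb this term and multiply by $L$. ∎

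## C. Proof of Theorem 2

For each coordinate $c$, choose a vertex $P_c$ of $\mathcal P$ that attains the maximum in (1) for $\mathbf a$. By Lemma 1, the attackers can make every aggregator call apply $P_c$ to coordinate $c$.

*Part 1.* By induction, a linear algorithm outputs $\hat x_{[c]}=Q(P_c)a_{[c]}$ for a polynomial $Q$ that does not depend on the data. When all the $a_i$ equal $a$, it outputs $Q(1)a$, so $Q(1)\to1$. Hence

$$\pi_{P_c}^\top\hat x_{[c]}=Q(1)\,\pi_{P_c}^\top a_{[c]}\to\pi_{P_c}^\top a_{[c]} .$$

If $\hat{\mathbf x}_\perp\to0$, the $c$-th coordinate of every worker has this limit. Since $\nabla f(x)=x-\bar a$, the claim follows from (1).

*Part 2.* We use a covering argument in the spirit of Angluin (1980). The vertex $P$ is rational, and hence so is $\pi=\pi_P$. Choose $N$ such that every $N\pi_i$ is an integer, and create $N\pi_i$ copies of worker $i$, each with loss $f_i$.

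Let a copy of $i$ give weight $P_{ij}/(N\pi_j)$ to each copy of $j$. The rows of this matrix $W'$ sum to one because the support of $\pi$ is invariant under $P$. Its columns sum to one because $\pi^\top P=\pi^\top$. It is irreducible with a positive diagonal, and hence primitive.

By induction, each copy of $i$ has the same history as worker $i$ under attack. The new instance has minimizer $\pi^\top a$. Any worker with $\pi_i>0$ therefore outputs a point within $e$ of $\pi^\top a$, and $|\pi^\top a-\bar a|=\Phi_\star$. ∎

## D. Proof of Theorem 3 and Example 1

The attackers cause a small dip at a few workers. Extrapolation turns this into a dip that is $1+q$ times as large in the next message, which the attackers then censor. The censoring restores more than the dip removed, so each cycle pushes the two halves of the network further apart.

**The network.** Fix a rational $0<\alpha\le\min\{\delta,q_0/12\}$, and let $b=\alpha N$ be an integer. Take two honest cliques of size $N$. Split each into $b$ *probes* $J$, $b+1$ *gates* $G$, and the remaining workers $O$. Join each probe to all probes of the other clique, and each gate to all gates of the other clique. Add $b$ attackers adjacent to everyone.

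A closed set that meets a clique misses at most $b$ of its workers. It therefore contains a gate, and so it meets the other clique as well. Every closed set thus contains a majority of both cliques, and the network is admissible.

Let $W$ put weight $1/(N+b+1)$ on each honest edge, with the remainder on the diagonal. For every $P\in\mathcal P$,

$$\sum_j\frac{(P_{ij}-w_{ij})^2}{w_{ij}}\le\frac{N+b+1}{N-b}-1\le4\alpha .$$

By Cauchy–Schwarz, Definition 1 holds with $\kappa=4\delta$.

**The attack.** By Lemma 1, attackers can choose any list of at least $n_i-b$ honest neighbors of $i$ and spread the weight $1-1/s_i$ equally over it. By default, the list consists of the worker's clique-mates, and each gate also lists one gate of the other clique. There are two exceptions:

- At times $k\equiv0\pmod4$, probes also list the probes of the other clique.
- At times $k\equiv1\pmod4$, workers in $O$ omit the probes.

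**An unstable mode.** First let $\eta=0$. Consider vectors that are constant on each of $O,J,G$ and take opposite values in the two cliques. They form an invariant subspace. Put

$$\langle y\rangle=(1-2\alpha)y_O+\alpha y_J+\alpha y_G .$$

As $N\to\infty$, the default output in the first clique tends to $\langle y\rangle$. The exceptional outputs tend to $(\langle y\rangle-\alpha y_J)/(1+\alpha)$ on $J$ and $(\langle y\rangle-\alpha y_J)/(1-\alpha)$ on $O$, respectively.

In this limit, start with $x^0$ and $x^{-1}$ constant on the clique. Define

$$\psi^k=\begin{pmatrix}\langle x^k\rangle\\ \langle x^k-x^{k-1}\rangle\end{pmatrix},\qquad F=\begin{pmatrix}1&q\\0&q\end{pmatrix},\qquad\omega=\frac{2\alpha}{1+\alpha}.$$

A default step maps $\psi$ to $F\psi$. The first message is constant on the clique, with value $h=(1,q)\psi^0$. Step 0 lowers the probes by $\omega h$, so

$$\psi^1=F\psi^0-\alpha\omega h\,(1,1)^\top .$$

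In the next message the probes lie $(1+q)\omega h$ below the other workers, and $O$ ignores them. Hence

$$\psi^2=F\psi^1+(1-2\alpha)(1+q)\alpha\omega h\,(1,1)^\top .$$

After two default steps, $x^3$ and $x^4$ are again constant on the clique. The period map on this invariant plane is therefore

$$F^4+\alpha\omega\begin{pmatrix}(1+q)\big[q-2\alpha(1+q+q^2)\big]\\ q^2\big[1-2\alpha(1+q)\big]\end{pmatrix}(1,\ q).$$

This matrix is nonnegative, and its upper-left entry is at least $1+3\theta$, where $\theta=\alpha\omega q_0/6$. Its spectral radius is thus at least $1+3\theta$.

The $6\times6$ period maps for finite $N$ converge to their limit uniformly in $q$. We may therefore fix $N$ so that their spectral radius is at least $1+2\theta$ for all $q\in[q_0,1]$.

Now restore the gradients. The state $s=(\mathbf x^k_\perp,\mathbf x^{k-1}_\perp,\mathbf m^{k-1}_\perp)$, sampled once per period, obeys a linear recursion

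$$s^{(j+1)}=\Lambda s^{(j)}+\Gamma w^{(j)},$$

where $w^{(j)}$ collects the noise of period $j$. At $\eta=0$, the matrix $\Lambda$ is block triangular and has the unstable eigenvalue just found. The set of pairs $(q,\beta)\in[q_0,1]\times[0,1]$ is compact. By continuity, there is $\eta_0\in(0,1]$ such that $\Lambda$ has an eigenvalue $\mu$ with $|\mu|\ge1+\theta$ whenever $\eta\le\eta_0$.

**Noise excites the mode.** Let $\ell$ be a unit left eigenvector for $\mu$. We bound $\ell\Gamma$ from below by studying an auxiliary deterministic trajectory. Start it from a real unit state with $|\ell s^{(0)}|\ge1/2$.

Since $\beta<1$, the inputs can prescribe $\mathbf m^k$ freely. Choose them so that every message in (2) is zero. Then $\mathbf x^k=0$ for $k\ge1$, and $\mathbf m^k=q\mathbf m^{k-1}$ for $k\ge2$. The state stays bounded, and the inputs have norm $\mathcal O(1/(\eta(1-\beta)))$. Hence

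$$0=\lim_{j\to\infty}\mu^{-j}\ell s^{(j)}=\ell s^{(0)}+\sum_{j\ge0}\mu^{-j-1}\ell\Gamma w^{(j)} .$$

It follows that $\|\ell\Gamma\|\ge c'\eta(1-\beta)$, where $c'>0$ depends only on the network and $\theta$.

For the actual trajectory, independence of the noise now gives

$$\mathbb E\|s^{(j)}\|^2\ge c''\sigma^2\eta^2(1-\beta)^2(1+\theta)^{2(j-1)}.$$

Each $\mathbf m^k$ is a combination of the vectors $\mathbf x^t+\mathbf w^t$, $t\le k$, with nonnegative weights that sum to at most one. Therefore

$$\mathbb E\|s^{(j)}\|^2\le3\sum_{k\le4j}\mathbb E\|\mathbf x^k_\perp\|^2+2\sigma^2 .$$

Taking $j=\lfloor K/4\rfloor$ proves the first claim, with $\varrho=\sqrt{1+\theta}$.

**The average model.** Choose the time $k<K$ that maximizes $\mathbb E\|\mathbf x_\perp^{k+1}\|^2$, and follow the attack until time $k$. By the proof of Lemma 1, the largest and smallest outputs available at worker $i$ differ by at least $1/n$ times the range of the message on $\mathcal N_i$.

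The honest graph is connected and contains a triangle, so any two workers are joined by a chain of overlapping neighborhoods. These local ranges therefore sum to at least the global range of the message. That range is at least $\|\mathbf x_\perp^{k+1}\|$, computed under the original attack.

Forcing all outputs up, or all outputs down, thus yields two averages that differ by at least $\|\mathbf x_\perp^{k+1}\|/n^2$. The attackers choose the one of larger magnitude. Since $\nabla f(\bar x)=\bar x$, the second claim follows. ∎

**Proof of Example 1.** The 24 honest workers form a ring with three neighbors on each side, and $b_i=2$. A closed set contains at least five of the seven workers in the window around each of its members.

Suppose two closed sets are disjoint, and take one member of each at minimal ring distance $t$. The $t-1$ workers between them belong to neither set, so $t\le3$. The two windows cover $7+t$ workers, of which at most eight belong to the two sets. Ten are required, so the network is admissible.

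The attackers can make each worker $i$ average the workers $i-1,\dots,i+3$ at every step. This matrix has the eigenvalue

$$\lambda_1=\tfrac15\sum_{j=-1}^3e^{\mathrm i\pi j/12}\approx0.9010+0.2414\,\mathrm i .$$

At $\eta=0$ and $q=0.7$, the corresponding mode of (2) has characteristic equation $z^2=\lambda_1(1.7z-0.7)$. One root is $z\approx0.969+0.562\,\mathrm i$, whose modulus is about $1.12$. The continuity, noise and averaging arguments above then apply unchanged. ∎
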